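# Eigenvalues and Eigenspaces of Fully Semimonotone Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal minors of a fully semimonotone matrix, $A\in\mathbf E_0^f$, cannot change sign between index sets that differ in one index. We ask what this leaves of the spectral theory of $\mathbf P_0$-matrices. We prove that a list of complex numbers closed under conjugation is the spectrum of an $\mathbf E_0^f$-matrix if and only if its sum is nonnegative and, when no member is zero, so is the sum of the reciprocals. The matrix can always be chosen nonderogatory. Eigenspaces are more constrained: if $A\in\mathbf E_0^f$ has order $n$ and $D$ is a positive diagonal matrix, then $\dim\ker(A+D)\le n/2$. We determine all cases of equality. In each of them $D^{-1}A$ is, up to a principal rearrangement and a positive diagonal similarity, block triangular with every diagonal block equal to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For irreducible matrices of order $n\ge3$ the sharp bound is $\lfloor (n-1)/2\rfloor$.

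**Keywords:** Linear complementarity problem, Fully semimonotone matrices, Principal minors, Principal pivotal transform, Inverse eigenvalue problem

**MSC Classification:** 15A18, 15A29, 90C33

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* $(q,A)$ has the solution set
$$S(q,A)=\{z\ge0:\ Az+q\ge0,\ z^t(Az+q)=0\}.$$
Cottle and Stone [3] introduced the class $\mathbf E_0^f$ of *fully semimonotone* matrices in their study of uniqueness of solutions. It lies between the class $\mathbf P_0$ of matrices with nonnegative principal minors and the class $\mathbf E_0$ of semimonotone matrices:
$$\mathbf P_0\subseteq\mathbf E_0^f\subseteq\mathbf E_0 .$$

Work on $\mathbf E_0^f$ has centred on Stone's conjecture that $\mathbf E_0^f\cap\mathbf Q_0\subseteq\mathbf P_0$, where $\mathbf Q_0$ consists of the matrices for which feasibility implies solvability. Murthy and Parthasarathy [10] proved it for $n\le4$. Recent preprints of Cao [1] and of Miri and Effati [9] give proofs for $n\le6$ and for all $n$, respectively.

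Without $\mathbf Q_0$, negative minors do occur, as in
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Ghosh [6] studied their position in the graph $\mathcal G(A)$ of nonvanishing principal minors. He showed that the sign is constant on each component (Theorem 3.3). He also used $J$ and $J\oplus J$ to show that the shift $A\mapsto A+\varepsilon I$ can leave $\mathbf E_0^f$ (Proposition 4.4). In both examples $A+I$ has rank exactly $n/2$.

This suggests two questions. Write
$$\det(I+tA)=\sum_{k=0}^n c_k(A)\,t^k,$$
so that $c_k(A)$ is the sum of the principal minors of order $k$. *Does sign propagation pass from the minors to the sums $c_k(A)$? And how singular can a positive diagonal shift of an $\mathbf E_0^f$-matrix be?*

The answers are known for the two neighbouring classes. For $\mathbf P_0$, the spectra are characterized by $c_k\ge0$ for all $k$, nonzero eigenvalues satisfy $|\arg\lambda|\le\pi-\pi/n$ (see Kellogg [8] and Hershkowitz [7]), and every positive diagonal shift is nonsingular. For $\mathbf E_0$, studied by Tsatsomeros and Wendler [13], the only constraint on the spectrum is $c_1\ge0$. Moreover, the semimonotone matrix $ee^t-I$, with $e$ the all-ones vector, has a shift of rank one. We know of no corresponding results for $\mathbf E_0^f$.

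**Contributions.** We answer both questions in every order.

- *Spectra* (Theorem 3.3, Corollary 3.4). The coefficient lists of $\mathbf E_0^f$-matrices are exactly those with $c_1\ge0$ and $c_{n-1}c_n\ge0$. Sign propagation therefore survives summation only at the two ends. Each admissible list is realized by a nonderogatory matrix.
- *Eigenspaces* (Theorem 4.1). If $A\in\mathbf E_0^f$ and $D$ is a positive diagonal matrix, then $\dim\ker(A+D)\le n/2$. In particular, a negative eigenvalue has geometric multiplicity at most $n/2$, although for $n\ge3$ its algebraic multiplicity can be $n-2$.
- *Equality* (Theorem 4.2). Equality holds precisely when $D^{-1}A$ is a block triangular extension of $J\oplus\dots\oplus J$, up to rearrangement and positive diagonal similarity, in which $-1$ is a semisimple eigenvalue.
- *Consequences* (Corollaries 4.6 and 4.7). For irreducible $A\in\mathbf E_0^f$ of order $n\ge3$ the sharp bound is $\lfloor(n-1)/2\rfloor$. For every $A\in\mathbf E_0^f$, the regularized problems $(q,A+D)$ have solution sets of dimension at most $n/2$.

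None of the proofs uses $\mathbf Q_0$ or Stone's conjecture.

Section 2 collects the background. Sections 3 and 4 treat spectra and eigenspaces. Section 5 gives examples, and Section 6 discusses the remaining problem of similarity classes.

## 2 Preliminaries

### 2.1 Notation

- $\bar n=\{1,\dots,n\}$. For $\alpha,\beta\subseteq\bar n$ we write $\bar\alpha$ for the complement, $|\alpha|$ for the cardinality and $\alpha\triangle\beta$ for the symmetric difference.
- $A_{\alpha\beta}$ is the submatrix with row set $\alpha$ and column set $\beta$, and $\det A_{\emptyset\emptyset}=1$.
- $e_i$ is the $i$th unit vector. For real $x$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

All matrices are real. A matrix is *nonderogatory* if all its complex eigenspaces have dimension one. An eigenvalue is *semisimple* if its algebraic and geometric multiplicities agree.

### 2.2 Matrix classes and PPTs

**Definition 2.1.** A matrix $A$ is *semimonotone*, $A\in\mathbf E_0$, if each nonzero $z\ge0$ has an index $k$ with $z_k>0$ and $(Az)_k\ge0$.

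A set $\alpha$ is a *valid pivot set* if $\det A_{\alpha\alpha}\ne0$. The *principal pivotal transform* (PPT) $A^\alpha$ is then defined by
$$w=Az\iff v=A^\alpha u,\qquad u=(w_\alpha,z_{\bar\alpha}),\quad v=(z_\alpha,w_{\bar\alpha}).\tag{1}$$
We write $A\in\mathbf E_0^f$ if $A^\alpha\in\mathbf E_0$ for all valid $\alpha$, including $\alpha=\emptyset$.

The graph $\mathcal G(A)$ has the valid pivot sets as vertices, with $\alpha$ adjacent to $\beta$ when $|\alpha\triangle\beta|=1$.

**Lemma 2.2 (Standard facts; see [2, 6, 10, 12]).** *If $\alpha$ is a valid pivot set, then*
$$\det(A^\alpha)_{\beta\beta}=\det A_{(\alpha\triangle\beta)(\alpha\triangle\beta)}\big/\det A_{\alpha\alpha},\tag{2}$$
*and $(A^\alpha)^\beta=A^{\alpha\triangle\beta}$ whenever this minor is nonzero. The class $\mathbf E_0^f$ contains $\mathbf P_0$. It is closed under PPTs, principal submatrices, principal rearrangements, and multiplication on either side by positive diagonal matrices.*

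**Lemma 2.3 (Sign adjacency [6, Theorem 3.1]).** *If $A\in\mathbf E_0^f$, $\alpha\subseteq\bar n$ and $j\in\bar n$, then*
$$\det A_{\alpha\alpha}\cdot\det A_{(\alpha\triangle\{j\})(\alpha\triangle\{j\})}\ge0 .$$

**Lemma 2.4 (Elementary tests).**

(i) *If $M\in\mathbf E_0$, no nonempty principal submatrix of $M$ has all its row sums negative. In particular, if $M_{ii}=M_{jj}=0$, then $M_{ij}$ and $M_{ji}$ are not both negative.*

(ii) *If row $i$ or column $i$ of $M$ is nonnegative, and deleting the index $i$ leaves a semimonotone (or empty) matrix, then $M\in\mathbf E_0$.*

(iii) *A block triangular matrix whose diagonal blocks lie in $\mathbf E_0^f$ lies in $\mathbf E_0^f$.*

*Proof.* (i) Apply the definition to the indicator vector of the index set.

(ii) Let $z\ge0$ be nonzero, and let a prime denote deletion of $i$. Suppose row $i$ is nonnegative. If $z_i>0$, take $k=i$. Otherwise use $M'$. Suppose column $i$ is nonnegative. If $z'=0$, take $k=i$. Otherwise use $M'$ and the inequality $(Mz)_k\ge(M'z')_k$.

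(iii) We may assume the matrix is block upper triangular. By (1), each PPT has the same shape, and its diagonal blocks are PPTs of the original ones. Given a nonzero $z\ge0$, choose $k$ using the last block on which $z$ is nonzero. ∎

## 3 Spectra of fully semimonotone matrices

Call an ordered pair $(i,j)$, $i\ne j$, a *link* of $A$ if $a_{ij}=1$ and this is the only nonzero entry in row $i$ and in column $j$. Links allow us to choose the signs of different groups of minors independently.

**Lemma 3.1 (Links).** *Fix pairwise disjoint links of $A$, and let $\kappa$ be the set of remaining indices. Suppose that each valid pivot set $\alpha$ satisfies one of the following:*

(a) *$\alpha\subseteq\kappa$ and $A_{\kappa\kappa}\in\mathbf E_0^f$;*

(b) *all nonzero minors $\det A_{\beta\beta}$ with $\beta\setminus\kappa=\alpha\setminus\kappa$ have the same sign.*

*Then $A\in\mathbf E_0^f$. Every valid pivot set contains both indices of a link or neither.*

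*Proof.* A principal submatrix containing just one index of a link has a zero row or a zero column. This proves the last claim.

For a link $(i,j)$, the system $w=Az$ consists of the equation $w_i=z_j$ and of equations involving neither $w_i$ nor $z_j$. By (1), $(i,j)$ is a link of $A^\alpha$ if $i,j\notin\alpha$, and $(j,i)$ is one if $i,j\in\alpha$. So each index outside $\kappa$ has a nonnegative row or column in $A^\alpha$.

By Lemma 2.4(ii), it suffices to show that $(A^\alpha)_{\kappa\kappa}\in\mathbf E_0$. Under (a) this matrix is $(A_{\kappa\kappa})^\alpha$. Under (b) it lies in $\mathbf P_0$ by (2). ∎

Most of our realizations are Hessenberg matrices, in the spirit of the companion patterns of [4]. Write $[j,i]=\{j,\dots,i\}$.

**Lemma 3.2 (Prescribed interval minors).** *Given real numbers $\delta(j,i)$ for $1\le j\le i\le n$, there is a matrix $H$ with $h_{i,i+1}=1$ and $h_{ij}=0$ for $j>i+1$ whose principal minor on $[j,i]$ is $\delta(j,i)$. Moreover:*

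(i) *each principal minor of $H$ is the product of the numbers $\delta(j,i)$ over the maximal intervals of its index set;*

(ii) *if $j<n$, $\delta(j,j)=0$ and $\delta(j+1,i)=0$ for all $i\ge j+1$, then $(j,j+1)$ is a link of the principal submatrix on $[j,n]$;*

(iii) *$H$ is nonderogatory.*

*Proof.* Put $\delta(i+1,i)=1$. Expansion along the first column shows that we must have
$$\delta(j,i)=\sum_{l=j}^{i}(-1)^{l-j}h_{lj}\,\delta(l+1,i).$$
These equations determine the entries $h_{ij}$, $i\ge j$, by induction on $i-j$. Under the hypothesis of (ii) they give $h_{jj}=0$ and, by induction on $i$, $h_{i,j+1}=0$ for $i\ge j+1$. This proves (ii).

A principal submatrix is block lower triangular with respect to its maximal intervals, which gives (i). The superdiagonal shows that $H-\lambda I$ has rank at least $n-1$, which gives (iii). ∎

**Theorem 3.3 (Characteristic polynomials).** *Let $c_0=1$ and $c_1,\dots,c_n\in\mathbb R$. There is a matrix $A\in\mathbf E_0^f$ of order $n$ with $c_k(A)=c_k$ for all $k$ if and only if*
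$$c_1\ge0\qquad\text{and}\qquad c_{n-1}c_n\ge0.\tag{3}$$
*In that case $A$ can be chosen nonderogatory.*

*Proof.* For necessity, sum the inequality of Lemma 2.3 over $j$, first with $\alpha=\emptyset$ and then with $\alpha=\bar n$.

Now assume (3). In Cases 1–3 we use the matrix $H$ of Lemma 3.2, with all unspecified $\delta(j,i)$ equal to zero.

*Case 1: all $c_k\ge0$.* Put $\delta(1,k)=c_k$. Then $H\in\mathbf P_0$ and $c_k(H)=c_k$.

*Case 2: $n\ge2$ and $c_{n-1},c_n\le0$.* Put
$$\delta(1,k)=-c_k^-\quad(2\le k\le n),\qquad \delta(3,k+2)=c_k^+\quad(1\le k\le n-2).$$
Any two of these intervals overlap or abut, so no other nonempty set has a nonzero minor. Hence $c_k(H)=c_k$ for all $k$. (For $n=2$ the hypotheses force $c_1=0$.)

The pair $(1,2)$ is a link. Minors containing it are nonpositive, and minors avoiding it are nonnegative. Lemma 3.1 gives $H\in\mathbf E_0^f$.

From now on $c_{n-1},c_n\ge0$, and by Case 1 we may assume $n\ge4$.

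*Case 3: $n\ge6$; or $n=5$ and $c_3\le0$; or $n=4$ and $c_1=0$.* Define
$$b_2=c_2,\qquad b_3=c_3-c_1b_2^+,\qquad b_4=c_4-c_1b_3^+,\qquad b_k=c_k\quad(k\ge5).$$
In each of the three situations, $b_{n-1}=c_{n-1}\ge0$ and $b_n=c_n\ge0$. Put
$$\delta(1,k)=b_k^+\quad(2\le k\le n),\qquad \delta(3,k+2)=-b_k^-\quad(2\le k\le n-2),$$
and put $\delta(5,5)=c_1$ if $n\ge5$.

Apart from these intervals, the only nonempty sets that can have a nonzero minor are $[1,2]\cup\{5\}$ and $[1,3]\cup\{5\}$. Their minors are $c_1b_2^+$ and $c_1b_3^+$. Hence $c_k(H)=c_k$ for all $k$.

The principal submatrix $H'$ on $[3,n]$ has the link $(3,4)$. Its minors containing this link are nonpositive, and the others are nonnegative. So $H'\in\mathbf E_0^f$. Next, $(1,2)$ is a link of $H$, and all minors containing it are nonnegative. Lemma 3.1 with $\kappa=[3,n]$ gives $H\in\mathbf E_0^f$.

*Case 4: $n=4$, $c_1>0$ and $c_2<0$.* Put $x=c_3/c_1\ge0$, $y=c_4/c_1\ge0$, $s=x-c_2>0$ and
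$$A=\begin{pmatrix}0&1&0&0\\ s&0&s&-1\\ c_1&0&c_1&0\\0&x&y&0\end{pmatrix}.$$
The principal minors on
$$\emptyset,\quad\{3\},\quad\{1,2\},\quad\{2,4\},\quad\{2,3,4\},\quad\{1,2,3,4\}$$
are $1,\ c_1,\ -s,\ x,\ c_3,\ c_4$, and all others vanish. Thus $c_k(A)=c_k$.

For valid $\alpha\ne\{1,2\}$, formula (2) shows that the only negative principal minor of $A^\alpha$ is on $\alpha\triangle\{1,2\}$. Deleting any index of that set therefore leaves a $\mathbf P_0$-matrix. We now apply Lemma 2.4(ii) to each valid $\alpha$.

- For $\alpha=\emptyset$ or $\{3\}$, row 1 of $A^\alpha$ is $e_2^t$. Delete index 1.
- For $\alpha=\{2,4\}$ or $\{2,3,4\}$ we have $x>0$. Taking $z=e_2/x$ in (1) shows that column 4 of $A^\alpha$ is $(1/x,1/x,0,0)^t$. Delete index 4.
- For $\alpha=\{1,2,3,4\}$, rows 2 and 4 read $z_2=w_1$ and $z_4=(s/c_1)w_3-w_2$. Delete index 2 and then index 4.
- For $\alpha=\{1,2\}$, rows 2, 3 and 4 read $z_2=w_1$, $w_3=(c_1/s)(w_2+z_4)$ and $w_4=xw_1+yz_3$. Deleting these three indices leaves the matrix $(0)$.

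Hence $A\in\mathbf E_0^f$.

The first three rows of $A$ are independent, so $\dim\ker A\le1$. Suppose $Az=\lambda z$ with $\lambda\ne0$ and $z_1+z_3=0$. Rows 3, 1 and 2 successively give $z_3=z_1=0$, $z_2=0$ and $z_4=0$. So every eigenspace has dimension one.

*Case 5: $n=5$ and $c_2<0<c_3$.* If $c_5>0$, the reversed list $\tilde c_k=c_{5-k}/c_5$ falls under Case 3. The inverse of its realization is a nonderogatory $\mathbf E_0^f$-matrix with coefficients $c_k$.

If $c_5=0$, we may assume $c_4>0$ by Case 2. Then $c_1,\dots,c_4$ has a nonsingular nonderogatory realization $A$ of order 4. The matrix $A\oplus(0)$ has the required properties.

These cases cover all lists satisfying (3). ∎

**Corollary 3.4.**

(a) *A list $\lambda_1,\dots,\lambda_n$ closed under conjugation is the spectrum of an $\mathbf E_0^f$-matrix if and only if $\sum_i\lambda_i\ge0$ and, when no $\lambda_i$ is zero, $\sum_i\lambda_i^{-1}\ge0$.*

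(b) *A nonderogatory matrix is similar to an $\mathbf E_0^f$-matrix if and only if its spectrum satisfies the conditions in (a).*

(c) *For $n\ge3$, an $\mathbf E_0^f$-matrix has at most $n-2$ negative eigenvalues, counted with algebraic multiplicity. The bound is attained by an eigenvalue with a single Jordan block of size $n-2$.*

*Proof.* Part (a) follows from $c_1=\sum\lambda_i$ and, for $c_n\ne0$, $c_{n-1}/c_n=\sum\lambda_i^{-1}$. Part (b) holds because nonderogatory matrices with the same characteristic polynomial are similar.

For (c), suppose the spectrum is $-\mu_1,\dots,-\mu_{n-1},\lambda$ with all $\mu_i>0$. Part (a) gives both $\lambda>\mu_1$ and $1/\lambda>1/\mu_1$, which is impossible. The list $-1,\dots,-1,n,1/n$ satisfies (a), and it has a nonderogatory realization. ∎

## 4 Eigenspaces of negative eigenvalues

The next result uses sign adjacency on all edges of the cube of index sets at once. The tool is Parseval's identity for the adjacency operator of the cube (see [11]), as used for codes by Friedman and Tillich [5].

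**Theorem 4.1 (Half-rank bound).** *Let $A\in\mathbf E_0^f$ have order $n$, and let $D$ be a positive diagonal matrix. Then*
$$\dim\ker(A+D)\le n/2 .$$

*Proof.* Replacing $A$ by $D^{-1}A$, we may assume $D=I$. Let $g=\dim\ker(A+I)$ and $f(\alpha)=\det A_{\alpha\alpha}$. Define
$$\hat f(\gamma)=\sum_{\alpha\subseteq\bar n}(-1)^{|\alpha\cap\gamma|}f(\alpha),\qquad (Tf)(\alpha)=\sum_{j=1}^n f(\alpha\triangle\{j\}).$$

Let $S_\gamma$ be the diagonal matrix with entries $-1$ on $\gamma$ and $1$ elsewhere. Then $\hat f(\gamma)=\det(I+S_\gamma A)$. The matrix $I+S_\gamma A$ differs from $I+A$ only in the rows indexed by $\gamma$, so its rank is at most $n-g+|\gamma|$. Therefore
$$\hat f(\gamma)=0\qquad\text{whenever }|\gamma|<g.\tag{4}$$

Substituting $\alpha\triangle\{j\}$ for $\alpha$ gives $\widehat{Tf}(\gamma)=(n-2|\gamma|)\hat f(\gamma)$. By Lemma 2.3, Parseval's identity and (4),
$$0\le2^n\sum_\alpha f(\alpha)(Tf)(\alpha)=\sum_\gamma(n-2|\gamma|)\hat f(\gamma)^2\le(n-2g)\sum_\gamma\hat f(\gamma)^2.\tag{5}$$
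Since $f(\emptyset)=1$, the last sum is positive. Hence $2g\le n$. ∎

**Theorem 4.2 (The case of equality).** *Let $A\in\mathbb R^{n\times n}$, and let $D$ be a positive diagonal matrix. The following are equivalent.*

(a) *$A\in\mathbf E_0^f$ and $\dim\ker(A+D)=n/2$.*

(b) *The number $-1$ is a semisimple eigenvalue of $D^{-1}A$, and some principal rearrangement of $D^{-1}A$ is block upper triangular with every diagonal block of the form $\left(\begin{smallmatrix}0&b\\1/b&0\end{smallmatrix}\right)$, where $b>0$ may depend on the block.*

We prepare the proof with three lemmas. Let
$$\mathcal X=\{A\in\mathbf E_0^f\cap\mathbb R^{n\times n}:\ \dim\ker(A+I)=n/2\}.$$
In (1) we have $u+v=z+w$, so a PPT preserves $\dim\ker(A+I)$. Thus $\mathcal X$ is closed under PPTs. It is also closed under principal rearrangements and positive diagonal similarities.

**Lemma 4.3 (Pairing of the indices).** *Let $A\in\mathcal X$.*

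(i) *The diagonal of $A$ is zero.*

(ii) *Each index $i$ has exactly one partner $j$ with $a_{ij}a_{ji}\ne0$. These two entries are positive and have product $1$.*

(iii) *If $P$ is a pair of partners and $k\notin P$, then $A_{kP}=0$ or $A_{Pk}=0$.*

*Proof.* Equality holds throughout (5). On the left, every product $f(\alpha)f(\alpha\triangle\{j\})$ must vanish, and $\alpha=\emptyset$ gives (i). On the right, $\hat f$ is supported on sets of size $n/2$, so $Tf=0$. Evaluating $Tf$ at $\{i\}$ gives
$$\sum_{j\ne i}a_{ij}a_{ji}=1.\tag{6}$$

Fix $i$ and choose $j$ with $a_{ij}a_{ji}>0$. Both entries are positive by Lemma 2.4(i). As in [6, Proposition 5.3], we compare $A$ with $M=A^{\{i,j\}}$, which also lies in $\mathcal X$. For $k\notin\{i,j\}$,
$$M_{jk}=-\frac{a_{ik}}{a_{ij}},\qquad M_{kj}=\frac{a_{ki}}{a_{ji}},\qquad M_{kk}=-\frac{a_{ki}a_{jk}}{a_{ji}}-\frac{a_{kj}a_{ik}}{a_{ij}}.\tag{7}$$

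Suppose $a_{ik}\ne0$ and $a_{ki}<0$. Then either $a_{ik},a_{ki}$ or $M_{jk},M_{kj}$ are both negative, contrary to Lemma 2.4(i). So $a_{ik}a_{ki}\ne0$ implies $a_{ki}>0$.

Since $A$ and $i$ were arbitrary, in every matrix of $\mathcal X$ two symmetrically placed entries with nonzero product are both positive. In particular, $a_{ik}a_{ki}\ge0$ and $M_{jk}M_{kj}\ge0$. By (7), the second product is a negative multiple of the first, so both vanish. Together with (6), this proves (ii).

For (iii), let $P=\{i,j\}$ and suppose $a_{ki}\ne0$. Then $a_{ik}=0$ by (ii), and $M_{kk}=0$ in (7) gives $a_{jk}=0$. The case $a_{kj}\ne0$ is symmetric. ∎

After a positive diagonal similarity, $A_{PP}=J$ for every pair $P$. We call such a matrix *normalized*. For normalized $A$ and pairs $Q,R\ne P$,
$$(A^P)_{PP}=J,\qquad (A^P)_{PQ}=-JA_{PQ},\qquad (A^P)_{QP}=A_{QP}J,$$
$$(A^P)_{QR}=A_{QR}-A_{QP}JA_{PR}.\tag{8}$$
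Let $\mathcal D(A)$ be the digraph on the pairs of $A$, with an arc $P\to Q$ when $P\ne Q$ and $A_{PQ}\ne0$.

**Lemma 4.4 (No cycle of length two).** *If $A\in\mathcal X$ and $P\ne Q$ are pairs, then $A_{PQ}=0$ or $A_{QP}=0$.*

*Proof.* Suppose both blocks are nonzero. Normalize $A$ and relabel so that $P=\{1,2\}$, $Q=\{3,4\}$ and $a_{23}\ne0$. Lemma 4.3(iii) gives $A_{3P}=0$ and $A_{Q2}=0$. So $a_{41}$ is the only nonzero entry of $A_{QP}$. In the same way, $a_{23}$ is the only nonzero entry of $A_{PQ}$. The situation is symmetric under $1\leftrightarrow3$, $2\leftrightarrow4$.

Let $N=A^P\in\mathcal X$. By (8), $N_{34}=1$ and $N_{43}=1-a_{41}a_{23}$. Their product is not $1$, so by Lemma 4.3(ii) it is $0$. Thus
$$a_{23}a_{41}=1,$$
and the partner $j$ of $3$ in $N$ lies outside $P\cup Q$.

Since $A_{3P}=0$, we have $a_{3j}=N_{3j}>0$, and hence $a_{j3}=0$. Then $0<N_{j3}=-a_{j1}a_{23}$. So $a_{j1}\ne0$, and hence $a_{1j}=0$.

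By symmetry there is an index $l\notin P\cup Q$ with
$$a_{1l}>0,\qquad a_{l3}a_{41}<0 .$$
Since $a_{1j}=0$, we have $l\ne j$.

The set $\alpha=\{1,2,3,j\}$ is valid for $A$, because $\{3,j\}$ is valid for $N$. Put $M=A^\alpha\in\mathcal X$. As $a_{11}=a_{13}=a_{1j}=0$, the first equation of $w=Az$ reads
$$z_2=w_1-\sum_{k\notin\alpha}a_{1k}z_k .$$
Hence $M_{2l}=-a_{1l}<0$.

Now take $z=e_3/a_{23}$ in (1). As $a_{13}=a_{33}=a_{j3}=0$, this gives $u=e_2$. Hence
$$M_{l2}=w_l=a_{l3}/a_{23}=a_{l3}a_{41}<0 .$$
Since $M$ has zero diagonal, these two negative entries contradict Lemma 2.4(i). ∎

The last lemma uses a shortest-cycle reduction over PPTs. A reduction of this kind is applied to negative minors in [1].

**Lemma 4.5 (No cycle).** *For every $A\in\mathcal X$, the digraph $\mathcal D(A)$ is acyclic.*

*Proof.* Suppose not. Among all matrices of $\mathcal X$, choose a normalized $A$ with a cycle
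$$P_1\to P_2\to\dots\to P_r\to P_1$$
of least length. Subscripts are taken modulo $r$. Lemma 4.4 gives $r\ge3$. By minimality, the only nonzero blocks between distinct pairs of the cycle are $B_i=A_{P_iP_{i+1}}$.

By Lemma 4.4 and (8), each $A^{P_i}$ is normalized and has the same pairs as $A$. In $A^{P_i}$ the blocks $B_{i-1}$ and $B_i$ become $B_{i-1}J$ and $-JB_i$, and the other blocks $B_k$ are unchanged. The block from $P_{i-1}$ to $P_{i+1}$ becomes $-B_{i-1}JB_i$. A shorter cycle is impossible, so
$$B_{i-1}JB_i=0\qquad\text{for all }i .$$

Each $B_i$ therefore has rank one. Write $B_i=x_iy_{i+1}^t$ with nonzero $x_i,y_i\in\mathbb R^{P_i}$. Then $y_i^tJx_i=0$. If $y_i=(\eta_1,\eta_2)^t$, this says that $x_i$ is a multiple of $(\eta_1,-\eta_2)^t$. So $x_i$ and $y_i$ have the same support. Choosing $k_i\in P_i$ in that support gives $a_{k_ik_{i+1}}\ne0$ for all $i$.

If some $a_{k_ik_{i+1}}$ is positive, pivot on $P_i$ and replace $k_i$ by its partner. By (8), this changes the sign of that entry and preserves the other $r-1$ chosen entries. The new matrix is again a normalized member of $\mathcal X$ with the same shortest cycle, so the step can be repeated.

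We reach a matrix of $\mathcal X$ whose principal submatrix on $\{k_1,\dots,k_r\}$ has exactly one nonzero entry in each row, and all these entries are negative. This contradicts Lemma 2.4(i). ∎

*Proof of Theorem 4.2.* We may again assume $D=I$. A matrix with the block form in (b) lies in $\mathbf E_0^f$ by Lemma 2.4(iii), since its diagonal blocks are positive scalings of $J$, and $J\in\mathbf E_0^f$ by Lemma 3.1. Its eigenvalue $-1$ has algebraic multiplicity $n/2$. Hence (b) implies (a).

Conversely, let $A\in\mathcal X$. By Lemma 4.5, the pairs can be ordered so that $A$ is block upper triangular. Lemma 4.3 gives the form of the diagonal blocks. Both multiplicities of $-1$ then equal $n/2$. ∎

In particular, an extremal matrix $D^{-1}A$ has the same principal minors as $J\oplus\dots\oplus J$, up to rearrangement. Its graph consists of $2^{n/2}$ isolated vertices, and its eigenvalues are $1$ and $-1$.

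**Corollary 4.6 (Irreducible matrices).** *If $A\in\mathbf E_0^f$ is irreducible of order $n\ge3$ and $D$ is a positive diagonal matrix, then $\dim\ker(A+D)\le\lfloor(n-1)/2\rfloor$. This bound is attained for every $n\ge3$.*

*Proof.* Theorem 4.2 excludes equality in Theorem 4.1. Example 5.2 attains the bound. ∎

**Corollary 4.7 (Regularized problems).** *If $A\in\mathbf E_0^f$ has order $n$ and $D$ is a positive diagonal matrix, then $S(q,A+D)$ has dimension at most $n/2$ for every $q$.*

*Proof.* The solutions with support $\alpha$ satisfy $(A+D)_{\alpha\alpha}z_\alpha=-q_\alpha$. By Theorem 4.1 applied to $A_{\alpha\alpha}$, they lie in an affine space of dimension at most $|\alpha|/2$. ∎

## 5 Examples

**Example 5.1 (Sharpness in every order).** Let $A$ be the direct sum of $\lfloor n/2\rfloor$ copies of $J$, with an extra block $(1)$ if $n$ is odd. Then $A\in\mathbf E_0^f$ and $\dim\ker(A+I)=\lfloor n/2\rfloor$. The set $S(-e,A+I)$ is a product of $\lfloor n/2\rfloor$ segments. So Theorem 4.1 and Corollary 4.7 are sharp.

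**Example 5.2 (Irreducible matrices).** Let $n\ge3$, $g=\lfloor(n-1)/2\rfloor$ and $r=n-2g$. Let $F$ be the $g\times r$ matrix with all entries equal to $\varepsilon>0$, and put
$$A=\begin{pmatrix}0&I_g&0\\ I_g+\tfrac12FF^t&0&F\\ F^t&0&I_r\end{pmatrix},\qquad C=\begin{pmatrix}I_g+\tfrac12FF^t&F\\F^t&I_r\end{pmatrix}.$$
The matrix $A$ is irreducible and has the links $(i,g+i)$, $1\le i\le g$. Its minor on a valid pivot set containing $p$ links is $(-1)^p$ times a principal minor of $C$. For small $\varepsilon$ the matrix $C$ is positive definite, so $A\in\mathbf E_0^f$ by Lemma 3.1.

The kernel of $A+I$ contains $(x,-x,-\tfrac12F^tx)$ for every $x\in\mathbb R^g$.

**Example 5.3 (Spectra that force Jordan blocks).** By Corollary 3.4, the list $-1,-1,2,\tfrac12$ is the spectrum of an $\mathbf E_0^f$-matrix. By Theorem 4.2, no such matrix is diagonalizable. For $n\ge5$, the same holds for the list $-1,\dots,-1,n,1/n$, by Theorem 4.1.

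**Example 5.4 (A further constraint on similarity classes).** The matrix $\operatorname{diag}(1,1,-\tfrac32)$ satisfies (3), and its negative eigenvalue is simple. Nevertheless, it is not similar to any $\mathbf E_0^f$-matrix.

A similar matrix has the form $I+xy^t$. Its principal minors are $1+\sum_{i\in\alpha}d_i$, where $d_i=x_iy_i$ and $d_1+d_2+d_3=-\tfrac52$. For $i\ne k$, Lemma 2.3 requires a vanishing minor on the chain $\emptyset,\{i\},\bar n\setminus\{k\},\bar n$. Thus $d_i=-1$ or $d_k=-\tfrac32$ whenever $i\ne k$.

It follows that the $d_i$ are all $-1$ or all $-\tfrac32$. Neither choice has sum $-\tfrac52$.

## 6 Discussion

The spectrum of a fully semimonotone matrix is subject only to the two conditions (3). These come from sign adjacency at $\emptyset$ and at $\bar n$. Sign adjacency on the whole cube limits the eigenspaces of negative eigenvalues to half the dimension (Theorem 4.1). The direct sums of $J$ considered in [6], together with their scalings and triangular extensions, account for all cases of equality (Theorem 4.2).

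Corollary 3.4(b) determines which nonderogatory similarity classes meet $\mathbf E_0^f$. We have not settled the derogatory classes, and Example 5.4 shows that repeated positive eigenvalues impose conditions of their own.

One part of that problem concerns the range just below equality. If $\dim\ker(A+I)=n/2$, then $1$ is an eigenvalue of $A$. On the other hand, Theorem 3.3 gives an $\mathbf E_0^f$-matrix with characteristic polynomial $x^3+1$. Its direct sums have $\dim\ker(A+I)=n/3$ and do not have the eigenvalue $1$. This leaves the following question: *if $A\in\mathbf E_0^f$ and $\dim\ker(A+I)>n/3$, must $1$ be an eigenvalue of $A$?*
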